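\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{A One-Step Proof of the PAC-Bayes-kl\\ Inequality for Martingales}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the PAC-Bayes-kl inequality for martingales of Seldin, Laviolette, Cesa-Bianchi, Shawe-Taylor, and Auer, with the original assumptions and constant. The inequality rests on a bound of $n+1$ on an exponential moment. We show in three lines that the $i$-th observation increases this moment by a factor of at most $(i+1)/i$, and the factors telescope. The proof needs no reduction to Bernoulli variables, no counting of types, and no mixture of betting strategies.

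The same argument identifies a supermartingale. A small refinement of it therefore gives the inequality at all times simultaneously, with $2\sqrt n$ in place of $n+1$.
\end{abstract}

\begin{IEEEkeywords}
Martingales, PAC-Bayesian bounds, relative entropy, maximum likelihood.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{oncentration} inequalities of PAC-Bayesian type control an average over a family of random processes, even when the weights of the average are chosen after the processes have been observed. They were introduced for independent samples by McAllester \cite{McA98}. The form that measures deviation by the binary relative entropy, $\kl$, is due to Langford and Seeger \cite{LS01,See02} and was sharpened by Maurer \cite{Mau04}. Seldin et al.\ \cite[Theorem 4]{SLC+12} proved that this form remains valid for interdependent martingales. Their theorem is the subject of this paper.

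The difficulty of the theorem lies in a statement about a single process. If $S_n$ is a sum of $n$ variables with values in $[0,1]$ and conditional mean $b$, then
\begin{equation}
\E\left[e^{n\,\kl(S_n/n\|b)}\right] \leq n+1.
\label{eq:moment}
\end{equation}
In \cite{SLC+12} this bound is reduced to the case of independent Bernoulli variables by a comparison inequality for convex functions on the cube, and the Bernoulli case is settled by the method of types. A later approach, developed by Orabona and Jun \cite{OJ24} and Jang et al.\ \cite{JJKO23}, bounds the exponential in \eqref{eq:moment} through the wealth and the regret of a universal portfolio. Chugg et al.\ \cite{CWR23} place results of both kinds in a common time-uniform framework.

We prove \eqref{eq:moment} directly, one observation at a time. The exponential is a likelihood ratio evaluated at its maximizer, the empirical mean. Given the past, the empirical mean at time $i$ is confined to an interval of length $1/i$. Replacing it by the endpoints of this interval costs a factor of $1+1/i$ in expectation, and the product of these factors is $n+1$.

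The ingredients are familiar from sequential prediction. Evaluating the old likelihood at the new maximizer is the ``be the leader'' step \cite{KV05}. For binary data, the one-step growth factor is the normalizer of the last-step minimax predictor, analyzed by Takimoto and Warmuth \cite{TW00} and, for exponential families, by Kot{\l}owski and Gr\"unwald \cite{KG11}. These analyses are the closest precursors of our argument. Bounding an exponential of a bounded variable by a linear function goes back to Hoeffding \cite{Hoe63}. Our contribution is to combine these ideas into a direct proof of \eqref{eq:moment}, which we have not seen in the literature.

\section{Main Results}

We begin with a single martingale and then pass to weighted averages. The proofs are in the appendices. The theorem of Seldin et al.\ is Theorem \ref{thm:main} below, and it is deduced from Lemma \ref{lem:step}. Lemma \ref{lem:sharp} and Theorem \ref{thm:anytime} are refinements that play no part in its proof.

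For $p,q\in[0,1]$ we write
\[
\kl(p\|q) := p\ln\frac pq + (1-p)\ln\frac{1-p}{1-q}.
\]
We use the conventions $0\ln(0/v)=0$ for $v\geq0$, $u\ln(u/0)=\infty$ for $u>0$, and $0^0=1$. Throughout, $(\F_i)_{i\geq0}$ is a filtration, for example the one generated by the observations.

\subsection{One-Step Inequalities for Individual Martingales}

Let $X_1,\dots,X_n$ be adapted random variables with values in $[0,1]$, and suppose that $\E[X_i|\F_{i-1}]=b$ for a constant $b$. Put $S_i:=X_1+\dots+X_i$, with $S_0:=0$, and
\[
G_0:=1,\qquad G_i:=e^{i\,\kl(S_i/i\|b)}.
\]

\begin{lemma}
\label{lem:step}
For $i=1,\dots,n$:
\[
\E[G_i|\F_{i-1}]\leq\frac{i+1}{i}\,G_{i-1}.
\]
Consequently, $\E[G_n]\leq n+1$.
\end{lemma}

In other words, $G_i/(i+1)$ is a supermartingale. With a little calculus the factor can be reduced.

\begin{lemma}
\label{lem:sharp}
For $i=1,\dots,n$:
\[
\E[G_i|\F_{i-1}]\leq\frac{2i}{2i-1}\,G_{i-1}.
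\]
Consequently, $\E[G_n]\leq c_n:=\prod_{i=1}^n\frac{2i}{2i-1}\leq2\sqrt n$.
\end{lemma}

The order $\sqrt n$ is optimal, since $\E[G_n]\geq\sqrt n$ for nondegenerate i.i.d.\ Bernoulli variables and $n\geq2$ \cite{Mau04}.

\subsection{PAC-Bayesian Inequalities for Weighted Averages}

Let $(\mathcal H,\mathcal B)$ be a measurable space, possibly uncountable. Let $\bar X_1,\bar X_2,\dots$ be random functions from $\mathcal H$ to $[0,1]$, jointly measurable in the outcome and in $h$. We assume that for each $h$ the sequence $\bar X_i(h)$ is adapted and
\[
\E[\bar X_i(h)|\F_{i-1}]=\bar b(h),
\]
where $\bar b$ is deterministic. The dependence between different values of $h$ is otherwise unrestricted. Put $\bar S_n:=\bar X_1+\dots+\bar X_n$.

We write $\langle\phi,\rho\rangle:=\int\phi\,d\rho$. The relative entropy $\KL(\rho\|\pi)$ equals $\langle\ln\frac{d\rho}{d\pi},\rho\rangle$ if $\rho\ll\pi$ and is infinite otherwise.

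\begin{theorem}[PAC-Bayes-kl Inequality of Seldin et al.]
\label{thm:main}
Let $n\geq1$, let $\delta\in(0,1)$, and let $\pi$ be a nonrandom distribution on $\mathcal H$. There is an event of probability greater than $1-\delta$ on which every distribution $\rho$ on $\mathcal H$ satisfies
\[
\kl\left(\left\langle\tfrac1n\bar S_n,\rho\right\rangle\middle\|\langle\bar b,\rho\rangle\right)
\leq\frac{\KL(\rho\|\pi)+\ln\frac{n+1}{\delta}}{n}.
\]
\end{theorem}

Because the lemmas are conditional statements, the time $n$ does not have to be fixed in advance.

\begin{theorem}[Time-Uniform PAC-Bayes-kl Inequality]
\label{thm:anytime}
Let $\delta$ and $\pi$ be as above, and let each $\bar X_i$ be $\F_i\otimes\mathcal B$-measurable. There is an event of probability at least $1-\delta$ on which, for every $n\geq1$ and every distribution $\rho$ on $\mathcal H$,
\[
\kl\left(\left\langle\tfrac1n\bar S_n,\rho\right\rangle\middle\|\langle\bar b,\rho\rangle\right)
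\leq\frac{\KL(\rho\|\pi)+\ln\frac{c_n}{\delta}}{n}.
\]
\end{theorem}

Here too it is the proof that we offer as new. The constant $c_n$ is the one obtained from universal portfolios in \cite{OJ24} for a single martingale and in \cite{JJKO23} for weighted averages over i.i.d.\ data.

\section{Comparison of the Proofs}

The passage from \eqref{eq:moment} to Theorem \ref{thm:main} is the standard change of measure, which we use unchanged. What distinguishes the proofs is how they establish \eqref{eq:moment}.

\subsection{Background}

\subsubsection*{Reduction to Bernoulli Variables}
The proof in \cite{SLC+12}, which extends that of \cite{Mau04}, expands a point of $[0,1]^n$ over the $2^n$ vertices of the cube. A backward induction on the coefficients shows that independent Bernoulli variables maximize the expectation of every convex function. One then checks that $G_n$ is a convex function of the sample. Finally, the Bernoulli expectation is bounded by grouping binary sequences by their number of ones. The reduction can be shortened by treating one coordinate at a time, but the proof still consists of a reduction followed by a separate count. To reach $2\sqrt n$, which is done in \cite{Mau04} for $n\geq8$, one also uses Stirling's formula and a Riemann sum.

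\subsubsection*{Mixtures of Betting Strategies}
The approach of \cite{OJ24,JJKO23} introduces the martingales $\prod_{i\leq n}(1+\lambda(X_i-b))$ and shows that their maximum over the admissible $\lambda$ is at least $G_n$. It then integrates them against a prior on $\lambda$. The remaining task is to bound the ratio of the maximum to the integral, and this is the regret theorem for universal portfolios \cite{CO96}. With a uniform prior the ratio can be bounded by a volume argument, as in \cite[Lemma 17]{AJK21}, but an auxiliary integral must still be constructed and estimated.

\subsection{Comparison}

The proof of Lemma \ref{lem:step} applies an induction to $G_i$ itself, and nothing is left to estimate when the induction ends. It uses three facts: $\kl\geq0$, the inequality of arithmetic and geometric means for two numbers, and $S_{i-1}\leq S_i\leq S_{i-1}+1$.

Both earlier routes already contain a linearization in $X_i$ and an induction over time. In the first they occur in the comparison inequality. In the second they occur in \cite[Proposition 1]{OJ24} and in the martingale property of the wealth. Our proof keeps these two elements and dispenses with the stage that follows them, namely the count of types or the estimate of the integral. It also yields a conditional inequality, which is stronger than \eqref{eq:moment}.

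The lemmas have a betting interpretation, although their proofs do not use it. Up to the factor $(i+1)/i$, the bracket in \eqref{eq:endpoints} below is the return of a bet placed by Laplace's rule of succession. Lemma \ref{lem:sharp} corresponds in the same way to the Krichevsky--Trofimov rule \cite{KT81}. It is akin to the round-by-round analyses of that rule in \cite{WST95,OP16}.

\section{Discussion}

We derived the PAC-Bayes-kl inequality for martingales from the fact that one observation has little influence on an empirical mean. The constant $n+1$, usually read as the number of binary types, appears as the telescoping product $\frac21\cdot\frac32\cdots\frac{n+1}{n}$.

Seldin et al.\ also prove PAC-Bayesian versions of the Hoeffding--Azuma and Bernstein inequalities. These follow from classical moment bounds and a union bound, do not depend on \eqref{eq:moment}, and are not reproved here. Their comparison inequality applies to all convex functions and remains of interest in its own right, but the PAC-Bayes-kl inequality does not require it.

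\appendices

\section{Proofs of the One-Step Inequalities}

If $b\in\{0,1\}$, then almost surely $X_i=b$ and $G_i=1$ for all $i$, and both one-step inequalities hold. We therefore take $0<b<1$, in which case each $G_i$ is bounded. We use the inequality of arithmetic and geometric means in the form
\begin{equation}
u^xv^{1-x}\leq xu+(1-x)v,\qquad u,v\geq0,\ x\in[0,1].
\label{eq:amgm}
\end{equation}

\begin{IEEEproof}[Proof of Lemma \ref{lem:step}]
For $q\in[0,1]$ let
\[
L_i(q):=\left(\frac qb\right)^{S_i}\left(\frac{1-q}{1-b}\right)^{i-S_i}.
\]
We have $L_0(q)=G_0$, and $L_i(q)=G_i\,e^{-i\,\kl(S_i/i\|q)}\leq G_i$ for $i\geq1$. Now fix $i\geq1$ and put $p:=S_i/i$, so that $G_i=L_i(p)$. Then
\begin{align}
G_i&=L_{i-1}(p)\left(\frac pb\right)^{X_i}\left(\frac{1-p}{1-b}\right)^{1-X_i}\notag\\
&\leq G_{i-1}\left[\frac{X_i}{b}\,p+\frac{1-X_i}{1-b}\,(1-p)\right]\label{eq:leader}\\
&\leq G_{i-1}\left[\frac{X_i}{b}\,\frac{S_{i-1}+1}{i}+\frac{1-X_i}{1-b}\,\frac{i-S_{i-1}}{i}\right],\label{eq:endpoints}
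\end{align}
where \eqref{eq:leader} uses $L_{i-1}(p)\leq G_{i-1}$ and \eqref{eq:amgm}, and \eqref{eq:endpoints} uses $S_{i-1}\leq S_i\leq S_{i-1}+1$.

Given $\F_{i-1}$, the ratios $X_i/b$ and $(1-X_i)/(1-b)$ have mean one, and everything else in \eqref{eq:endpoints} is fixed. The bracket thus has conditional mean $(i+1)/i$. Taking expectations and iterating gives $\E[G_n]\leq\prod_{i=1}^n\frac{i+1}{i}=n+1$.
\end{IEEEproof}

The next proof is needed only for the refinement.

\begin{IEEEproof}[Proof of Lemma \ref{lem:sharp}]
Let $r(u):=(u+1)^{u+1}/u^u$ for $u\geq0$. Convexity of $u\ln u$ gives
\begin{equation}
(u+x)^{u+x}\leq u^u\,r(u)^x,\qquad x\in[0,1].
\label{eq:chord}
\end{equation}
Put $s:=S_{i-1}$, $t:=i-1-s$, and $x:=X_i$. By the definition of $G_i$, followed by \eqref{eq:chord} and \eqref{eq:amgm},
\begin{align*}
\frac{G_i}{G_{i-1}}
&=\frac{(s+x)^{s+x}\,(t+1-x)^{t+1-x}}{s^s\,t^t\,r(s+t)\,b^x(1-b)^{1-x}}\\
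&\leq\frac{1}{r(s+t)}\left[\frac xb\,r(s)+\frac{1-x}{1-b}\,r(t)\right].
\end{align*}
The function $r(u)/(u+\frac12)$ is continuous on $[0,\infty)$. It is nondecreasing, because for $u>0$ its logarithmic derivative is
\[
\int_u^{u+1}\frac{dv}{v}-\frac1{u+\frac12}\geq0,
\]
by convexity of $1/v$. Hence
\[
\frac{\E[G_i|\F_{i-1}]}{G_{i-1}}\leq\frac{r(s)+r(t)}{r(s+t)}\leq\frac{s+t+1}{s+t+\frac12}=\frac{2i}{2i-1}.
\]
Iterating gives $\E[G_n]\leq c_n$. Finally, $c_1=2$ and $\left(\frac{2i}{2i-1}\right)^2\leq\frac{i}{i-1}$ for $i\geq2$, so $c_n^2\leq4n$.
\end{IEEEproof}

\section{Proofs of the PAC-Bayesian Theorems}

This appendix writes out the usual change of measure \cite{DV75}, in the form used in \cite{Mau04}. Let $\bar G_n(h)$ denote the variable $G_n$ built from the sequence $\bar X_i(h)$ and the mean $\bar b(h)$.

\begin{IEEEproof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:step} and Tonelli's theorem give $\E\langle\bar G_n,\pi\rangle\leq n+1$. By Markov's inequality, the event
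\[
\langle\bar G_n,\pi\rangle\leq\frac{n+1}{\delta},
\]
which does not involve $\rho$, has probability greater than $1-\delta$. Fix an outcome in this event and a distribution $\rho$. We may assume that $\KL(\rho\|\pi)<\infty$. Then $f:=d\rho/d\pi$ is positive $\rho$-almost everywhere and $\ln f$ is $\rho$-integrable. We obtain
\begin{align}
n\,\kl\left(\left\langle\tfrac1n\bar S_n,\rho\right\rangle\middle\|\langle\bar b,\rho\rangle\right)&-\KL(\rho\|\pi)\notag\\
&\leq\left\langle\ln(\bar G_n/f),\rho\right\rangle\label{eq:convex}\\
&\leq\ln\left\langle\bar G_n/f,\rho\right\rangle\label{eq:jensen}\\
&\leq\ln\langle\bar G_n,\pi\rangle,\label{eq:change}
\end{align}
where \eqref{eq:convex} is joint convexity of $\kl$, \eqref{eq:jensen} is Jensen's inequality, and \eqref{eq:change} uses $d\rho=f\,d\pi$. The last expression is at most $\ln\frac{n+1}{\delta}$, which proves the theorem.
\end{IEEEproof}

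\begin{IEEEproof}[Proof of Theorem \ref{thm:anytime}]
Let $W_0:=1$ and $W_n:=\langle\bar G_n,\pi\rangle/c_n$. This process is adapted, and by Lemma \ref{lem:sharp} and Tonelli's theorem it is a nonnegative supermartingale. Ville's inequality \cite{Vil39} states that a nonnegative supermartingale started at one exceeds $1/\delta$ at some time with probability at most $\delta$. On the complementary event, apply \eqref{eq:convex}--\eqref{eq:change} for each $n$.
\end{IEEEproof}

\section{Background}

For completeness we verify the textbook facts used above, including their boundary cases.

\subsubsection*{Nonnegativity and Convexity of $\kl$}
For $u,v\geq0$ and $c>0$,
\begin{equation}
u\ln\frac uv\geq u\ln c+u-cv.
\label{eq:tangent}
\end{equation}
For $u,v>0$ this is $\ln z\leq z-1$ at $z=cv/u$, and otherwise it follows from our conventions. Applying it with $c=1$ to both terms of $\kl$ gives $\kl\geq0$.

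Now let $u,v:\mathcal H\to[0,1]$ be measurable, with $\rho$-means $U$ and $V$. If $U,V>0$, integrating \eqref{eq:tangent} with $c=U/V$ gives the log-sum inequality
\[
\left\langle u\ln\frac uv,\rho\right\rangle\geq U\ln\frac UV.
\]
Both sides vanish if $U=0$, and both are infinite if $V=0<U$. Adding the same inequality for $1-u$ and $1-v$ yields $\kl(U\|V)\leq\langle\kl(u\|v),\rho\rangle$, as used in \eqref{eq:convex}.

\subsubsection*{The Strict Form of Markov's Inequality}
Let $W\geq0$ and $\E[W]\leq a$, where $0<a<\infty$. Let $P$ be the probability that $W>a/\delta$. Either $P=0$, or $a\geq\E[W]>Pa/\delta$. In both cases $P<\delta$.

\end{document}
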